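\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{tcolorbox}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\whp}{\textit{whp}}
\newcommand{\un}{\mathsf{u}}
\newcommand{\tv}{\mathsf{v}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Predicting Signs in Layered Networks with Noisy Queries:\\ An Exponential Quantum Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nodes of a signed network belong to two hidden clusters. An oracle tells us whether two nodes share a cluster, but its answer for each pair is independently and permanently wrong with probability $q$. We show that this noise can make predicting the sign of a single pair exponentially harder for classical algorithms than for quantum ones.

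For every fixed and known $0<q<\frac12$ we give an explicit layered distribution on pairs of $n$ nodes, and two terminals $s,t$. From a stream of $O(n\log^2 n)$ independent queries drawn from this distribution, with classical answers, a one-pass algorithm with $O(\log n)$ qubits predicts the sign of $(s,t)$ with probability $0.99$. A classical algorithm with $p$ passes and $b$ bits of memory does asymptotically no better than guessing unless $pb\ge n^{1/4-o(1)}$. Without noise, one pass and $O(\log n)$ classical bits suffice. We also construct, for every $\eps>0$, graphs on which polylogarithmically many superposition queries to the edges predict the sign of $(s,t)$, while $n^{1-\eps}$ adaptive classical queries do not, even though the graph is known. Both separations are unconditional.
\end{abstract}

\section{Introduction}

The \emph{edge sign prediction problem} asks whether two given members of a network are friends or enemies \cite{LHK}. Balance theory suggests multiplying the observed signs along a path between them. When observations are noisy, the reliability of this product decays exponentially with the length of the path. Tsourakakis et al.\ \cite{source} showed how to make up for the loss in a random query graph. They grow a tree at each of the two nodes, join the leaves by many paths, and take recursive majority votes.

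A single path is cheap to store and to query. The votes are expensive, because they involve many paths at once. We ask whether this cost of noise is inherent. On the networks constructed here, it is inherent for every classical algorithm, and a quantum algorithm avoids it.

\spara{Model.} We use the oracle of \cite{source}. An unknown coloring $\sigma:[n]\to\{\pm1\}$ defines the true signs $\tau(u,v)=\sigma(u)\sigma(v)$. A query on a pair returns
\[
\tilde\tau(u,v)=\tau(u,v)\,\eta_{u,v},
\]
where the $\eta_{u,v}\in\{\pm1\}$ are independent with known mean $\delta=1-2q$. The noise is drawn once, so a repeated query gets the same answer. We consider two kinds of access.
\begin{itemize}
\item[-] \emph{Streams.} Pairs are drawn independently from a known distribution and arrive with their answers. All data are classical. The resources are memory and the number of passes over the stream. Classical algorithms have unlimited time and free random bits.
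\item[-] \emph{Queries on a given graph.} The algorithm knows a graph and may adaptively query its edges. A quantum query is the unitary $\ket e\mapsto\tilde\tau(e)\ket e$, which also fixes one dummy basis state.
\end{itemize}
Quantum operations are assumed to be error-free. The only noise is in the oracle.

\begin{tcolorbox}
\begin{problem}
If $\tau(s,t)$ can be predicted from all the noisy answers, can it be predicted at about the cost of following one path?
\end{problem}
\end{tcolorbox}

\spara{Main results.} Our first theorem concerns memory. Hidden constants may depend on $\delta$ and $\eps$, logarithms are natural, and \whp{} means with probability $1-o(1)$.

\begin{theorem}\label{thm:stream}
Fix $0<\delta<1$. For infinitely many $n$ there are an explicit distribution $\nu$ on pairs of $[n]$ and nodes $s,t$ such that the following hold for a stream of $T$ independent queries from $\nu$.
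\begin{enumerate}
\item[(a)] For some $T=O(n\log^2n)$, a one-pass algorithm with $O(\log n)$ qubits and $O(\log n)$ classical bits outputs $\tau(s,t)$ with probability at least $0.99$, for every $\sigma$.
\item[(b)] Fix $\eps>0$, let $T\ge n$, and let $\sigma$ be uniformly random. If $pb\,(T/n)^3\le n^{1/4-\eps}$, then every classical algorithm with $p$ passes and $b$ bits of memory outputs $\tau(s,t)$ with probability at most $\frac12+o(1)$.
\item[(c)] If the answers are noiseless, and $\nu$ and $T$ are as in (a), then a classical one-pass algorithm with $O(\log n)$ bits outputs $\tau(s,t)$ \whp.
\end{enumerate}
\end{theorem}

So an arbitrarily small constant noise rate can raise the classical memory from logarithmic to polynomial, while the quantum memory stays logarithmic. The gap needs no adversarial order of arrival. It survives if the classical algorithm gets polynomially many passes and a polynomially longer stream. The distribution $\nu$ depends on $\delta$ and is supported on pairs from consecutive layers of nodes. We make no such claim for uniformly random pairs.

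Our second theorem concerns the number of queries.

\begin{theorem}\label{thm:query}
Fix $0<\delta<1$ and $\eps>0$. For infinitely many $n$ there is a simple graph with $n$ nodes, maximum degree $(\log n)^{O(1)}$, and nodes $s,t$ at distance $O(\log n\log\log n)$, such that the following hold.
\begin{enumerate}
\item[(a)] A quantum algorithm with $(\log n)^{O(1)}$ edge queries outputs $\tau(s,t)$ with probability at least $0.9$, for every $\sigma$.
\item[(b)] For uniformly random $\sigma$, every classical algorithm with at most $n^{1-\eps}$ edge queries outputs $\tau(s,t)$ with probability at most $\frac12+o(1)$.
\end{enumerate}
\end{theorem}

The bound in (b) is close to the size of the whole graph. The proof shows that no set of $n^{1-\eps}$ edges is informative, whatever the answers on it are.

Both theorems come from one algorithm, run on a thickened version of the two-tree subgraph of \cite{source}. The layers double in size away from $s$, stay constant for a while, and then halve towards $t$. A register of $O(\log n)$ qubits holds the colors of an entire layer as the signs of its amplitudes, and each query triggers one small rotation. The rotations move the state to the next layer, and interference plays the role of the majority vote. The errors of different layers then add up, whereas the classical cost of voting multiplies from layer to layer.

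\section{Related Work}

\spara{Clustering with noisy queries.} Work on this oracle has concentrated on the number of classical queries needed to recover all clusters \cite{MS,source,LMT,PZ}. We use Lemma~1 of \cite{source}, a vote over paths of length two, to start and finish our algorithm. For a single pair in a given graph, percolation bounds the available information \cite{AB,PW}. Chiplunkar et al.\ \cite{CKKMP} prove a classical query lower bound for detecting noisy parities in an unknown random graph. Broadcasting on random layered networks is studied in \cite{MMP}.

\spara{Quantum streaming.} The first exponential space separations were for specially designed problems \cite{LeGall,GKKRW}. Kallaugher, Parekh and Voronova \cite{KPV} obtained one for Maximum Directed Cut. That advantage disappears when the classical algorithm has a constant number of passes \cite{SSSV}. Recent work gives separations for random-order streams \cite{BDJ,Vor}, and for learning tasks in a model that allows correlated samples \cite{Zhao}. Wu and Yang \cite{WY} separate one quantum pass from polynomially many classical passes for a generalization of optimal polynomial intersection. Theorem~\ref{thm:stream} holds for independent samples and against many passes at the same time, for a graph problem whose noiseless version is classically easy. We know of no earlier separation with these properties.

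\spara{Advantages created by noise.} Cross, Smith and Smolin \cite{CSS} learn noisy parities from quantum examples, and Bravyi et al.\ \cite{Bravyi} find a noise-induced advantage for nonlinear differential equations. In both cases the classical hardness rests on a computational assumption. Unconditional query gaps as large as that of Theorem~\ref{thm:query} are known for Forrelation-type problems \cite{BS,SSW}. Here the input is simply a cut of a fixed graph with independent errors.

\spara{Other techniques.} Applying one small rotation per random sample is the principle of Campbell's randomized Hamiltonian simulation \cite{Campbell} and of the oracle sketching of \cite{Zhao}. Moving a uniform superposition through the layers of two glued trees goes back to Childs et al.\ \cite{Childs}. Our memory lower bound refines a protocol into fixed and pseudorandom parts, following G\"o\"os, Pitassi and Watson \cite{GPW} and, most closely, the Max-Cut lower bound of Fei, Minzer and Wang \cite{FMW}. Their theorem does not apply here. Our players can solve the noiseless problem, and they can detect the planted coloring in the small layers. We therefore carry out the refinement separately for each value of a player's data in the small layers, and use the noise in a final percolation step.

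\section{Proposed Method}\label{sec:method}

\spara{The network.} Let $r$ be a large integer, and put
\[
m_0=\lceil 10^8\delta^{-4}\rceil,\qquad m=2^rm_0,\qquad
\ell=\Big\lceil\frac{2\log m}{1-\delta}\Big\rceil,\qquad k=2r+\ell .
\]
The nodes form layers $V_0,\dots,V_k$ of sizes $m_j=2^{\min(j,k-j,r)}m_0$. Fix $s\in V_0$ and $t\in V_k$. The number $n$ of nodes satisfies $\ell m\le n\le2\ell m$, and $k=\Theta(\log n)$. The distribution $\nu$ gives each pair in $V_{j-1}\times V_j$ probability
\[
\frac1{Z\sqrt{m_{j-1}m_j}},\qquad\text{where}\quad Z=\sum_{j=1}^k\sqrt{m_{j-1}m_j}\in[n/2,n].
\]
A query joins a given node to a given adjacent layer with probability between $1/(\sqrt2Z)$ and $\sqrt2/Z$. In particular, it touches a given node with probability at most $6/n$. We call $V_0\times V_1$ and $V_{k-1}\times V_k$ the \emph{end blocks}.

\spara{Pythia2Photon, Theorem~\ref{thm:stream}.} The register has one basis state per node and one extra state $\ket\bot$. The stream is cut into phases $0,\dots,k$ of length $L$, where
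\[
L=\lceil10^3kZ/\delta^2\rceil,\qquad T=(k+1)L,\qquad \omega=\frac{\pi}{2L}.
\]
Define $\theta\in(0,\pi/2)$ by $\sin\theta=\omega Z/\delta$. For nodes $u,v$ and a sign $y$, let $R_{uv}(y)$ be the rotation
\[
\ket u\mapsto\cos\theta\ket u+y\sin\theta\ket v,\qquad
\ket v\mapsto\cos\theta\ket v-y\sin\theta\ket u
\]
that fixes all other basis states.

\begin{algorithm}[ht]
\caption{\label{alg:main}{\sc Pythia2Photon}$(s,t)$}
\begin{algorithmic}
\STATE In phase $0$, record the answers on the two end blocks.
\STATE For $u\in V_0$, let $\bar\tau(u)$ be the majority of $\{\tilde\tau(s,v)\tilde\tau(u,v)\}_{v\in V_1}$, with ties broken by fair coins.
\STATE For $u\in V_k$, define $\bar\tau(u)$ in the same way from $t$ and $V_{k-1}$.
\STATE Let $\phi_j=m_0^{-1/2}\sum_{u\in V_j}\bar\tau(u)\ket u$ for $j\in\{0,k\}$. Prepare $(\ket\bot+\phi_0)/\sqrt2$.
\FOR{$j=1,\dots,k$}
\FOR{each query $(u,v)$ of phase $j$ with $u\in V_{j-1}$ and $v\in V_j$}
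\STATE Apply $R_{uv}(\tilde\tau(u,v))$.
\ENDFOR
\ENDFOR
\STATE Measure in a basis that contains $(\ket\bot\pm\phi_k)/\sqrt2$.
\RETURN the sign $\pm1$ of the outcome, or a fair coin for any other outcome.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Suppose that $2\ell\le2^{r/2}$ and that Algorithm~\ref{alg:main} is given all answers on the end blocks. Then, for every $\sigma$, it outputs $\tau(s,t)$ with probability at least $0.995$.
\end{lemma}

\begin{proof}
Let $U$ be the product of all rotations. The two named outcomes have probabilities $(1\pm\langle\phi_k,U\phi_0\rangle)^2/4$, so the expected output is $\E\langle\phi_k,U\phi_0\rangle$. Put $\psi_j=m_j^{-1/2}\sum_{v\in V_j}\sigma(v)\ket v$.

Fix the noise $\eta$. The queries are then independent, so $\E[U\mid\eta]=\bar R_k^L\cdots\bar R_1^L$, where $\bar R_j$ is the mean of the operator applied for one query of phase $j$. We have $\|\bar R_j\|\le1$ and
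\[
\bar R_j=I+\frac{\omega}{\delta}(B_j-B_j^{\top})-D_j,\qquad
B_j=\frac1{\sqrt{m_{j-1}m_j}}\sum_{u\in V_{j-1},\,v\in V_j}\tilde\tau(u,v)\ket v\bra u .
\]
Here $D_j$ is diagonal and $\|D_j\|\le(1-\cos\theta)\sqrt2/Z\le\sqrt2\,\omega^2Z/\delta^2$. Write $B_j=\delta\psi_j\psi_{j-1}^\top+E_j$ and $w_j=\|E_j\psi_{j-1}\|+\|E_j^\top\psi_j\|$.

Let $Q_j$ rotate the plane spanned by $\psi_{j-1},\psi_j$ through the angle $\omega$, towards $\psi_j$. Since $|1+i\omega-e^{i\omega}|\le\omega^2/2$, every unit vector $f$ of this plane satisfies
\[
\|\bar R_jf-Q_jf\|\le2\omega^2Z/\delta^2+\omega w_j/\delta .
\]
As $Q_j^L\psi_{j-1}=\psi_j$, telescoping over the $L$ steps of each phase and then over the phases gives
\begin{equation}\label{eq:transport}
\big\|\E[U\mid\eta]\psi_0-\psi_k\big\|\le\frac{5kZ}{\delta^2L}+\frac2\delta\sum_jw_j .
\end{equation}
The first term is at most $0.005$. The entries of $E_j$ are independent and centered, with variance at most $1/(m_{j-1}m_j)$. Hence $\E w_j\le m_{j-1}^{-1/2}+m_j^{-1/2}$. Summing the geometric series and using $2\ell\le2^{r/2}$, we get $\sum_j\E w_j\le15m_0^{-1/2}$. So the second term of \eqref{eq:transport} has mean at most $0.003$.

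For $u\in V_0\setminus\{s\}$, the $2m_0$ votes are independent with mean $\delta^2\tau(s,u)$. By Hoeffding's inequality, $\bar\tau(u)\ne\tau(s,u)$ with probability at most $e^{-\delta^4m_0}$. Thus $\E\|\phi_0-\sigma(s)\psi_0\|\le2e^{-\delta^4m_0/2}<0.001$, and likewise $\E\|\phi_k-\sigma(t)\psi_k\|<0.001$. Given $\eta$, the vectors $\phi_0,\phi_k$ are independent of $U$. Altogether $\tau(s,t)\,\E\langle\phi_k,U\phi_0\rangle\ge0.99$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stream}(a) and (c)]
For fixed $\delta$ the end blocks have constant size. Phase $0$ misses one of their pairs with probability at most $4m_0^2\exp(-L/(2Zm_0))=o(1)$. Lemma~\ref{lem:alg} now gives (a), with $T=O(n\log^2n)$.

For (c), record the end blocks in phase $0$ and start at $u=s$. In phase $j<k$, wait for a query that joins the current node $u$ to $V_j$, move along it, and update $\tau(s,u)$. A phase fails with probability at most $\exp(-L/(\sqrt2Z))\le e^{-k}$. The last step, from $V_{k-1}$ to $t$, was recorded in phase $0$.
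\end{proof}

Each rotation acts on two basis states, so it can be implemented to precision $n^{-3}$ with $(\log n)^{O(1)}$ gates and $O(\log n)$ workspace. A classical machine can simulate the register with $O(n\log n)$ bits.

\spara{Rotating in parallel, Theorem~\ref{thm:query}.} With superposition queries, many rotations can be applied at once.

\begin{lemma}\label{lem:parallel}
With high probability over the sequence of pairs, the product $U$ can be implemented with $O(T/n)$ quantum queries by an algorithm that knows the sequence.
\end{lemma}

\begin{proof}
A \emph{chain} is a subsequence in which consecutive pairs share a node. The expected number of chains of length $\lambda=\lceil70T/n\rceil$ is at most $\binom T\lambda(12/n)^{\lambda-1}\le n2^{-\lambda}=o(1)$. Define the depth of a query as the length of the longest chain that ends in it. Pairs of equal depth are disjoint, and applying the rotations in order of depth leaves $U$ unchanged. Finally, $R_{uv}(y)$ is $R_{uv}(1)$ conjugated by the map that multiplies $\ket v$ by $y$. One quantum query applies this map to all pairs of one depth, so two queries per depth suffice.
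\end{proof}

\section{Algorithmic Analysis}\label{sec:analysis}

We now prove the classical lower bounds. The coloring $\sigma$ is uniformly random, and by averaging we may assume that the algorithm is deterministic. Let $W=V_r\cup\dots\cup V_{r+\ell}$ be the union of the layers of size $m$. A pair in the support of $\nu$ is \emph{inner} if it lies in $W$, and \emph{outer} otherwise. The $\ell m^2$ inner pairs are equally likely under $\nu$.

\subsection{Paths bound the prediction}

For a set $S$ of inner pairs, let
\[
X(S)=\sum_P\Big(\frac{2\delta}{1+\delta}\Big)^{|P|},
\]
where $P$ ranges over the paths in $S$ from $V_r$ to $V_{r+\ell}$. The next lemma uses the Edwards--Sokal coupling \cite{ES}. It holds for all values of the answers, which lets us handle adaptive algorithms.

\begin{lemma}\label{lem:flip}
Let $(y_e)_{e\in S}$ be any signs, and let $\Psi(\sigma)\ge0$ depend only on the true signs of the outer pairs. Then $w(\sigma)=\Psi(\sigma)\prod_{e\in S}(1+\delta y_e\tau(e))$ satisfies
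\[
\Big|\sum_\sigma\tau(s,t)w(\sigma)\Big|\le X(S)\sum_\sigma w(\sigma).
\]
\end{lemma}

\begin{proof}
Write $1+\delta y_e\tau(e)=(1-\delta)+2\delta\mathbf 1[y_e=\tau(e)]$ and expand the product. This gives a measure on pairs $(\sigma,O)$, where $O$ is the set of \emph{open} edges, those for which the second summand is chosen. Given $\sigma$, edges are open independently, each with probability at most $2\delta/(1+\delta)$. So the configurations with an open path from $V_r$ to $V_{r+\ell}$ carry at most a fraction $X(S)$ of the mass.

In any other configuration, flip the colors of $V_{r+\ell}\cup\dots\cup V_k$ and of all nodes joined to $V_{r+\ell}$ by open paths. This involution preserves the true sign of every open edge and every outer pair. Hence it preserves the measure. It negates $\tau(s,t)$, so these configurations cancel.
\end{proof}

\subsection{Memory lower bound}

We prove Theorem~\ref{thm:stream}(b). The plan is to show that a small-memory algorithm essentially learns only a small forest of inner pairs, and then to apply Lemma~\ref{lem:flip}.

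\spara{Players.} Put $d=T/n$ and $\alpha=1/(d\log^6n)$. Cut the stream into $K=O(d/\alpha)$ consecutive segments of at most $\alpha n$ queries, and give one segment to each of $K$ players. The players simulate the algorithm by writing its memory on a blackboard after each segment. This is a protocol with $C=pKb$ rounds, in each of which one player writes one bit. Let $M=C\log^3n$. The hypothesis of the theorem gives
\begin{equation}\label{eq:small}
KM^2=O\big((pbd^3)^2\log^{24}n\big)=o(\sqrt n).
\end{equation}

Split the input of player $i$ into two parts. The first part, $z_i$, lists the outer queries of the segment with their positions and answers. The second part consists of the inner queries. Each of these is an element $(e,y)$ of $\Omega=\{\text{inner pairs}\}\times\{\pm1\}$. Given $\sigma$, $\eta$ and $z=(z_1,\dots,z_K)$, all inner queries are independent, and each has density $1+y\tilde\tau(e)$ with respect to the uniform measure on $\Omega$.

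A \emph{restriction} fixes the inner queries, with their answers, at a set $J$ of positions. The other inner positions are \emph{free}, and an assignment $x$ to them is a \emph{completion}. We write $\un$ for the uniform measure on completions, and $\tv$ for their true law given $\sigma$ and $\eta$. A set $A$ of completions is \emph{spread} if
\[
\un(A\mid x_F=w)\le2^{|F|}\un(A)
\]
for every set $F$ of free positions and every $w\in\Omega^F$.

An input is \emph{tame} if its pairs, inner and outer together, are distinct and form a forest whose components have at most $\log n$ nodes. A completion is tame if the resulting input is.

\begin{lemma}\label{lem:tame}
The input of each player is tame with probability $1-o(1/K)$.
\end{lemma}

\begin{proof}
The expected adjacency matrix of a segment has rank at most $k+1$ and row sums at most $6\alpha$. Taking traces, the expected number of cycles of length $\lambda\ge2$ is at most $(k+1)(6\alpha)^\lambda$, where $\lambda=2$ counts repeated pairs. The sum over $\lambda$ is $O(k\alpha^2)=o(1/K)$. There are at most $4^\lambda$ rooted plane trees with $\lambda$ edges, so the expected number of subtrees with $\lambda=\lfloor\log n\rfloor$ edges is at most $n(24\alpha)^\lambda=o(1/K)$.
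\end{proof}

\spara{Spread sets carry little information.} Suppose that the nodes are partitioned into classes of size at most $\log n$, and contract each class. The pairs at a set $F$ of free positions form a multigraph on the classes. Let $\partial F$ be its set of odd-degree vertices.

\begin{lemma}\label{lem:join}
For every set $Y$ of $2j\ge2$ classes,
\[
\sum_F2^{|F|}\,\un(F\text{ is a forest and }\partial F=Y)\le(j/n)^j .
\]
\end{lemma}

\begin{proof}
The expected number of free positions that join two given classes is at most $\alpha n\log^2n/(\ell m^2)\le1/(4n)$. So the expected number of paths between two given classes, with weight $2$ per edge, is at most $\sum_{\lambda\ge1}n^{\lambda-1}(2n)^{-\lambda}=1/n$. A forest with $\partial F=Y$ is an edge-disjoint union of $j$ paths that pair up $Y$. There are $(2j-1)!!\le j^j$ pairings, and distinct positions are independent.
\end{proof}

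We use the following consequence of the hypercontractive inequality \cite[Chapter~9]{OD}. If $f:\{\pm1\}^N\to\{0,1\}$ has mean $\mu$ and $0<\kappa\le1$, then $\sum_Y\kappa^{|Y|}\hat f(Y)^2\le\mu^{2/(1+\kappa)}$. In particular,
\begin{equation}\label{eq:level}
\sum_{|Y|=2j}\hat f(Y)^2\le\kappa^{-2j}\mu^{2-2\kappa}.
\end{equation}

\begin{lemma}\label{lem:key}
Fix $\eta$, a player $i$, a value of $z_i$, and a restriction. Let $A$ be a spread set of tame completions with $a=\un(A)\ge2^{-M}$. Let $A'\subseteq A$ satisfy $\un(A')\le\rho a$, where $2^{-M}\le\rho\le1$. Conditionally on $\eta$ and $z_i$, with probability at least $1-2^{1-M}$ over $\sigma$,
\[
|\tv(A')-\un(A')|\le\zeta\sqrt\rho\,a .
\]
Here $\zeta=c_1M^2/\sqrt n$ for an absolute constant $c_1$.
\end{lemma}

\begin{proof}
Take as classes the connected components of the outer pairs in $z_i$. They have at most $\log n$ nodes, by tameness. Given $\eta$ and $z_i$, the coloring is determined up to one independent uniform sign $\chi_c$ for each class $c$. Thus $\tilde\tau(u,v)=\pm\chi_{c(u)}\chi_{c(v)}$, where $c(u)$ is the class of $u$ and the sign $\pm$ does not depend on $\chi$.

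Let $B$ be any set of vectors $\chi$ of measure at least $2^{-M}$. We show that
\begin{equation}\label{eq:avg}
\big|\E_{\chi\in B}\,\tv(A')-\un(A')\big|\le\zeta\sqrt\rho\,a .
\end{equation}
The lemma follows by applying this to the set where $\tv(A')$ is too large and to the set where it is too small.

Write a completion as $(\mathbf e,\mathbf y)$, its lists of pairs and of answers. Let $f_{\mathbf e}(\mathbf y)$ be the indicator of $A'$, let $\mu_{\mathbf e}$ be its mean over $\mathbf y$, and put $\beta(Y)=\E_{\chi\in B}\prod_{c\in Y}\chi_c$. Expanding the density of $\tv$ gives
\[
\E_{\chi\in B}\,\tv(A')-\un(A')=\E_{\mathbf e}\sum_{F\ne\emptyset}\pm\hat f_{\mathbf e}(F)\,\beta(\partial F).
\]
Only lists with $\mu_{\mathbf e}>0$ contribute, and we omit all others from now on. By tameness, each such list is a forest on the classes. Hence $F\mapsto\partial F$ is injective, and $|\partial F|=2j$ with $1\le j\le\alpha n$ when $F\neq\emptyset$. By Cauchy--Schwarz, the terms with a given $j$ contribute at most $\sqrt{G_jH_j}$ in absolute value, where
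\[
G_j=\E_{\mathbf e}\,\frac1{\mu_{\mathbf e}}\sum_{|\partial F|=2j}\hat f_{\mathbf e}(F)^2,\qquad
H_j=\E_{\mathbf e}\,\mu_{\mathbf e}\sum_{|\partial F|=2j}\beta(\partial F)^2 .
\]
Let $\kappa=\min(\frac12,j/M)$, so that $\kappa^{-1}\le2(1+M/j)$ and $M\kappa\le j$.

To bound $G_j$, substitute $\chi_{c(u)}\chi_{c(v)}$ for the answer on each pair $(u,v)$ of $\mathbf e$. As $\mathbf e$ is a forest, this turns $f_{\mathbf e}$ into a $\{0,1\}$-valued function of $\chi$ with mean $\mu_{\mathbf e}$, whose coefficient at $\partial F$ is $\hat f_{\mathbf e}(F)$. By \eqref{eq:level}, Jensen's inequality, and $\rho a\ge2^{-2M}$,
\[
G_j\le\kappa^{-2j}\,\E_{\mathbf e}\,\mu_{\mathbf e}^{1-2\kappa}\le\kappa^{-2j}(\rho a)^{1-2\kappa}\le\rho a\,\big[64(1+M/j)^2\big]^j .
\]

To bound $H_j$, fix $F$ and condition on $x_F$. The conditional measure of $A'$ is at most $2^{|F|}a$, because $A$ is spread. It is zero unless $F$ is a forest. Lemma~\ref{lem:join}, followed by \eqref{eq:level} for the indicator of $B$, gives
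\[
H_j\le a\,(j/n)^j\sum_{|Y|=2j}\beta(Y)^2\le a\,(j/n)^j\big[16(1+M/j)^2\big]^j .
\]

Since $j(1+M/j)^4\le8(j+M^4)$, the left side of \eqref{eq:avg} is at most
\[
\sqrt\rho\,a\sum_{1\le j\le\alpha n}\Big(\frac{2^{13}(j+M^4)}n\Big)^{j/2}.
\]
By \eqref{eq:small} and $\alpha=o(1)$, every base is at most $\frac14$. The $j$th term is therefore $O(\sqrt j\,2^{-j}M^2/\sqrt n)$, which proves \eqref{eq:avg}.
\end{proof}

\spara{Refining the protocol.} We let the players announce more, and sometimes abort. A \emph{state} of the refined protocol is a reachable sequence of announcements. It specifies a restriction on a set $J_i$ of positions for each player $i$. For each value of $z_i$, it also specifies the set $A_i(z_i)$ of completions that are consistent with the announcements. Let $S$ be the collection of all fixed pairs, and $\Gamma$ the set of their endpoints. We maintain two invariants.
\begin{enumerate}
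\item[(I)] Each nonempty $A_i(z_i)$ is a spread set of tame completions. Its measure is at least $2^{|J_i|-1}n^{-C_i}$, where $C_i$ is the number of rounds in which $i$ has spoken.
\item[(II)] The pairs in $S$ are distinct and form a forest.
\end{enumerate}

Initially nothing is fixed. We let $A_i(z_i)$ be the set of tame completions if this set has measure at least $\frac12$, in which case it is spread. Otherwise $A_i(z_i)$ is empty. A player whose completion is not in $A_i(z_i)$ aborts. Tameness depends only on the pairs, so by Lemma~\ref{lem:tame} and Markov's inequality nobody aborts at this point \whp.

Now let player $i$ be the speaker, and write $A=A_i(z_i)$ and $a=\un(A)$. First discard the completions whose free pairs contain a path between two distinct nodes of $\Gamma$. By spreadness and Lemma~\ref{lem:join}, with singleton classes and $j=1$, they have measure at most $a|\Gamma|^2/n$. Split the rest according to the bit that the player would write, and treat each of the two parts as follows.

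While the remaining set $Q$ has $\un(Q)\ge a/n$, choose $(F,w)$ to maximize $2^{-|F|}\un(Q\mid x_F=w)$, allowing $F=\emptyset$. Remove the \emph{piece} $Q\cap\{x_F=w\}$ from $Q$. Discard whatever is left at the end. The player aborts if its completion was discarded. Otherwise it announces its bit and the label $(F,w)$ of its piece, and these queries become fixed. Given $z_i$ and the bit, distinct pieces have distinct labels.

By maximality, the piece is spread under the new restriction, where it has measure at least $2^{|F|}a/n$. This gives (I). The newly fixed pairs are acyclic by tameness, and they contain no path between two distinct nodes of $\Gamma$. This gives (II).

Since measures are at most $1$, invariant (I) implies $|S|\le K+C\log_2n\le2C\log_2n$. For large $n$ we obtain the following facts.
\begin{itemize}
\item[-] Every nonempty $A_i(z_i)$ has measure at least $2^{-M}$.
\item[-] We have $|\Gamma|^2+2\le M^2$. So the set $A'$ discarded in a round has $\un(A')\le aM^2/n$.
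\item[-] A state is described by $O(C\log^2n)$ bits. So there are at most $2^{M/3}$ pairs consisting of a state and a player.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:stream}(b)]
For every state and player, apply Lemma~\ref{lem:key} to $A_i(z_i)$ itself with $\rho=1$, whenever this set is nonempty. For the speaker, apply it also to the discarded set with $\rho=M^2/n$. These sets depend only on the state and on $z_i$, as the lemma requires. Call $(\sigma,\eta,z)$ \emph{typical} if all the conclusions hold. By a union bound, it is atypical with probability at most $4\cdot2^{-2M/3}$.

Condition on a typical $(\sigma,\eta,z)$. The players' inner queries are independent. Hence, given that a state is reached, the speaker aborts with probability
\[
\frac{\tv(A')}{\tv(A)}\le\frac{M^2/n+\zeta M/\sqrt n}{1-\zeta}=O(M^3/n).
\]
Summing over the $C\le M$ rounds and using \eqref{eq:small}, we see that the protocol aborts with probability $o(1)$.

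Let $\Pi$ be a final state, with fixed pairs $S$ and fixed answers $y_e$. Given $(\sigma,\eta,z)$, it is reached with probability
\[
P_\Pi=|\Omega|^{-|S|}\prod_{e\in S}\big(1+y_e\tilde\tau(e)\big)\prod_i\tv(A_i(z_i)).
\]
Let $P'_\Pi\in[0,1]$ be the same expression with $\un$ in place of $\tv$. In the typical case $P'_\Pi=(1+o(1))P_\Pi$ uniformly in $\Pi$, because $K\zeta=o(1)$ by \eqref{eq:small}. In every case $\sum_\Pi|P_\Pi-P'_\Pi|\le1+2^{M/3}$. Therefore
\begin{equation}\label{eq:close}
\E\sum_\Pi|P_\Pi-P'_\Pi|=o(1).
\end{equation}

Now average $P'_\Pi$ over $\eta$ and $z$, keeping $\sigma$ fixed. The pairs of $S$ are distinct, and their noise is independent of $z$. So
\[
\E[P'_\Pi\mid\sigma]=\Psi_\Pi(\sigma)\prod_{e\in S}\big(1+\delta y_e\tau(e)\big),
\]
where $\Psi_\Pi\ge0$ depends only on the true signs of the outer pairs. The forest $S$ contains at most $|\Gamma|^2\le M^2$ paths. A path from $V_r$ to $V_{r+\ell}$ has at least $\ell$ edges, and $(2\delta/(1+\delta))^\ell\le e^{-(1-\delta)\ell/2}\le1/m$. Hence $X(S)\le M^2/m$. By Lemma~\ref{lem:flip} and \eqref{eq:close},
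\[
\sum_\Pi\big|\E[\tau(s,t)P_\Pi]\big|\le o(1)+\frac{M^2}m\sum_\Pi\E P'_\Pi=o(1).
\]
Unless the protocol aborts, the output of the algorithm is a function of $\Pi$. Its correlation with $\tau(s,t)$ is therefore $o(1)$.
\end{proof}

\subsection{Query lower bound}

We prove Theorem~\ref{thm:query}. Assume $\eps<\frac12$, and choose an integer $c$ with
\begin{equation}\label{eq:c}
\frac{c}{2c+4}>\frac1{2+\eps/12}.
\end{equation}
Let $h=\lceil c\log r/\log(1/\delta)\rceil$ and $\gamma=\delta^h$, so that $\delta r^{-c}\le\gamma\le r^{-c}$. Build the network of Section~\ref{sec:method} with bias $\gamma$ in place of $\delta$. Then $\ell,k,\log m=\Theta(r)$ and $T/n=\Theta(r^{2c+2})$. Draw the $T$ pairs, and let $G$ be the simple graph formed by these pairs and the end blocks. At the end we will subdivide the edges of $G$ to return to bias $\delta$.

Let $G_W$ be the subgraph of $G$ induced by $W$, and put
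\[
D=r^{2c+4},\qquad\Lambda=\frac{\log m}{\log D},\qquad\xi=\frac4{\eps\Lambda},\qquad\lambda_0=\frac1{3\xi}=\frac{\eps\Lambda}{12}.
\]

\begin{lemma}\label{lem:sparse}
With high probability, $G_W$ has maximum degree at most $D$, and every set of $1\le v\le m^{1-\eps}$ nodes spans fewer than $(1+\xi)v$ edges of $G_W$.
\end{lemma}

\begin{proof}
The degree bound follows from Chernoff bounds. Any $f$ given inner pairs are all present with probability at most $(T/(Zm))^f\le(D/|W|)^f$. With $f=\lceil(1+\xi)v\rceil$, the expected number of violating sets of size $v$ is at most
\[
\binom{|W|}v\binom{\binom v2}f\Big(\frac D{|W|}\Big)^f
\le\Big[e^2D\Big(\frac{eDv}{|W|}\Big)^\xi\Big]^v
\le\big[e^2Dm^{-\eps\xi/2}\big]^v=(e^2/D)^v .
\]
The sum over $v\ge1$ is $o(1)$.
\end{proof}

Sparsity limits the number of long paths. To show this, we peel the graph along long threads, as in the theory of path-degenerate graphs \cite{NO}.

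\begin{lemma}\label{lem:paths}
Suppose that the conclusion of Lemma~\ref{lem:sparse} holds, and let $S$ be a subgraph of $G_W$ with at most $m^{1-\eps}$ nodes. Uniformly in $S$ and in $\lambda\ge\ell$, the number of paths of length $\lambda$ in $S$ is at most
\[
D^{\lambda\left(\frac1{2+\eps/12}+o(1)\right)}.
\]
\end{lemma}

\begin{proof}
A \emph{thread} is a path, possibly closed, whose interior nodes have degree two. We empty $S$ by repeatedly deleting a node of degree at most one, a component that is a cycle, or the interior of a thread with at least $\lambda_0$ edges.

One of these steps is always available. Suppose that the first two are not, and that the current graph has $v$ nodes and $f\ge v$ edges. Suppressing the nodes of degree two leaves a multigraph of minimum degree at least three. It has at most $3(f-v)<3\xi f$ edges, so one of them comes from a thread with more than $\lambda_0$ edges.

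Call the deleted threads \emph{ears}. A node \emph{owns} the edges that are incident to it just before the step that deletes it. Each node owns at most two edges, and each edge has an owner.

Consider a path that contains no whole ear. We claim that it consists of a \emph{forward} part, in which each edge is owned by its first node, followed by a \emph{backward} part, in which each edge is owned by its last node. If not, some edge not owned by its first node precedes some edge not owned by its last node. Take two such edges as close together as possible, and consider the subpath that starts with one and ends with the other. Each interior node of this subpath owns both of its edges on it, so all these nodes were deleted in one step. The two endpoints survived that step. Hence the subpath is a whole ear, a contradiction.

A general path of length $\lambda$ thus consists of $g\le\lambda/\lambda_0$ ears and $g+1$ possibly empty segments. Segment $i$ has a forward part of length $a_i$ and a backward part of length $a_i'$. There are at most $4^\lambda$ patterns of lengths, since we can mark each edge as forward, backward, first in an ear, or later in an ear. Fix a pattern, and build the path from its first node.
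\begin{itemize}
\item[-] The first node has at most $m$ choices, and each ear has at most $D$.
\item[-] A forward part has at most $2^{a_i}$ choices.
\item[-] A backward part has at most $D^{a_i'}$ choices. It also has at most $m2^{a_i'}$ choices, since we can pick its last node and walk back. As $m=D^\Lambda$, it has at most $2^{a_i'}D^{\min(a_i',\Lambda)}$.
\end{itemize}
Building the path from its last node exchanges the roles of $a_i$ and $a_i'$. The geometric mean of the two bounds is
\[
m\,2^\lambda D^{g+x/2},\qquad\text{where}\quad x=\sum_i\big(\min(a_i,\Lambda)+\min(a_i',\Lambda)\big).
\]
We have $x\le2\Lambda(g+1)$ and $x+g\lambda_0\le\lambda$. Hence $x(1+\lambda_0/(2\Lambda))\le\lambda+\lambda_0$, that is,
\[
\frac x2\le\frac{\lambda+\lambda_0}{2+\eps/12}.
\]
Finally, $D$ and $\lambda_0$ tend to infinity, $\lambda\ge\log m$, and $\lambda_0=o(\log m)$. So $m\,8^\lambda D^{g+\lambda_0}=D^{o(\lambda)}$.
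\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
For a fixed sequence of pairs, the success probability of Algorithm~\ref{alg:main} does not depend on $\sigma$. Indeed, recoloring conjugates $U$ by a diagonal sign matrix, and changes $\phi_0$ and $\phi_k$ accordingly. By Lemma~\ref{lem:alg} and Markov's inequality, the success probability is at least $0.9$ with probability at least $0.95$ over the sequence. Fix such a sequence that also satisfies Lemmas~\ref{lem:parallel} and~\ref{lem:sparse}, and for which every node has at most $D+2m_0$ neighbors, including one in each adjacent layer. The last two properties hold \whp{} by Chernoff bounds. Then $s$ and $t$ are at distance $k$ in $G$. The quantum algorithm reads the end blocks directly, so it makes $O(m_0^2+T/n)=r^{O(1)}$ queries in total.

Consider a classical algorithm on $G$ with at most $m^{1-\eps}/2$ queries. Given its transcript, the posterior of $\sigma$ is proportional to $\prod_e(1+\gamma y_e\tau(e))$, where $e$ runs over the distinct queried edges. The outer edges contribute a factor $\Psi$ as in Lemma~\ref{lem:flip}. The inner edges form a graph $S$ to which Lemma~\ref{lem:paths} applies. Since $\gamma\le D^{-c/(2c+4)}$, inequality \eqref{eq:c} gives
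\[
X(S)\le\sum_{\lambda\ge\ell}(2\gamma)^\lambda D^{\lambda\left(\frac1{2+\eps/12}+o(1)\right)}=o(1).
\]
By Lemma~\ref{lem:flip}, the posterior mean of $\tau(s,t)$ is $o(1)$ for every transcript.

Now replace each edge of $G$ by a path of length $h=O(\log r)$, and use an oracle of bias $\delta$. The product of the answers along such a path is an answer of bias $\gamma$ for the original edge, and it takes $h$ queries to obtain, classically or in superposition. This proves (a). When the new nodes are colored uniformly, the answers along a path are uniform given their product. So each classical query on the new graph can be simulated with at most one query on $G$. The new graph has $n'=m\,r^{O(1)}$ nodes, and $m^{1-\eps}/2\ge(n')^{1-2\eps}$ for large $r$. Replacing $\eps$ by $\eps/2$ proves (b).
\end{proof}

\section{Conclusion}

On suitable layered networks, independent noise forces classical sign prediction to use polynomial memory or almost linearly many queries, while the quantum cost stays polylogarithmic. The classical memory needed in Theorem~\ref{thm:stream} lies between $n^{1/4-o(1)}$ and $O(n\log n)$, and we do not know the right exponent. Can the quantum algorithm work with $O(n\log n/\delta^2)$ independent queries, matching the leading term of the bound of \cite{source}? Our construction relies on layers that shrink gradually towards the terminals. It would be interesting to know which models of growing social networks have enough of this structure to give the same separation.

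\end{document}
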